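# The Sample Complexity of Phaseless Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phaseless Atomic Norm Minimization (ANM) is a Semidefinite Program (SDP) that recovers $k$ off-the-grid spikes from magnitude measurements of their $n$ lowest Fourier coefficients. We determine how many Gaussian measurements it needs. For widely separated spikes of equal magnitude, the threshold is $(1+o(1))k^2e^k\log n$ when $1\ll k\ll\log n$, and $(1+o(1))\,4n/(4-\pi)$ when $(1+\varepsilon)\log n\le k\ll n$. For arbitrary amplitudes it is $\min\{n,\max(e^\kappa,k^2)\}\,n^{o(1)}$, where $\kappa$ is the numerical sparsity. Thus the program can succeed with far fewer than $n$ magnitudes, but its cost is exponential in the sparsity. The lower bounds hold for every convex monotone lifting of the squared atomic norm.

## 1. Introduction

Many optical and X-ray instruments lose two kinds of information at once. Their aperture removes high frequencies, and their detector records intensity without phase. When the object consists of a few point sources, one hopes that this structure compensates for both losses.

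Each loss is well understood on its own. The authors in [1, 2, 3] showed that convex programming locates separated spikes in the continuous domain from low-frequency data with phases, and $O(k\log n)$ Gaussian linear measurements suffice [4]. For phase retrieval, PhaseLift recovers an unstructured vector from $O(n)$ Gaussian magnitudes [5]. For sparse vectors on a grid, lifted programs combining the $\ell_1$ and trace norms need $\min(k^2,n)$ magnitudes up to logarithmic factors [6, 7]. The norm proposed in [8] does better, but no efficient algorithm for it is known.

The two losses were treated together in [9, 10]. Cho, Thrampoulidis, Xu and Hassibi [11] then introduced *phaseless ANM*, an SDP for spikes off the grid. Their guarantee uses about $3n$ masked magnitudes, which determine the Fourier coefficients without any use of sparsity. Their evidence that the SDP benefits from sparsity is an experiment with random measurement vectors and $n=32$. Zhang and Tian [12] made similar observations for a closely related program, and left the required number of samples as an open question. We know of no previous guarantee for phaseless ANM with fewer than $n$ random measurements, and no lower bound specific to it.

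In this paper, we answer this question for phaseless ANM with Gaussian measurements. Three obstructions govern the answer. One is the quadratic barrier familiar from the grid. The second is exponential in the numerical sparsity, and we find its exact asymptotics. The third is a sharp threshold at $4n/(4-\pi)\approx4.66n$ measurements, which applies as soon as either of the first two exceeds $n^{1+\varepsilon}$. Above this threshold, recovery is also stable under noise.

The last threshold comes from fitting an ellipsoid to Gaussian points with unequal prescribed values. With equal values, quadratically many points can be fitted [13, 14], and we borrow a correction step from that literature [15]. We also use the barrier method for extreme eigenvalues [16, 17] and the truncation argument for importance sampling in [18].

**Notations:** The superscript $H$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the nuclear norm. A standard Gaussian vector has law $\mathcal{CN}(0,I)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the signal. "With high probability" (w.h.p.) means with probability tending to one as the dimension grows. We use without comment the standard deviation bounds for Gaussian quadratic forms and for the extreme singular values of Gaussian matrices [19].

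## 2. Problem Formulation and Background

Let $a(t)=n^{-1/2}(e^{-i2\pi ft})_{f=0}^{n-1}$, and let $\|v\|_{\mathcal A}$ be the least value of $\sum|c_l|$ over all representations $v=\sum c_la(s_l)$. Up to scaling, the low-frequency coefficients of $\sum_jc_j\delta(t-t_j)$ form the vector
$$X=\sum_{j=1}^kc_ja(t_j),\qquad c_j\ne0 .$$
We normalize $\|X\|=1$ and define the *numerical sparsity*
$$\kappa=\Big(\sum_j|c_j|\Big)^2\ge1 .$$
Throughout, the signal is deterministic and may depend on $n$. We assume that $k=o(n)$ and that the cyclic minimum separation satisfies $\Delta\ge5/n$.

Let $g_1,\dots,g_q\in\mathbb C^n$ be independent standard Gaussian vectors. Put $\xi_r=g_r^HX$, $b_r=|\xi_r|$ and $y_r=b_r^2$. The $y_r$ are independent exponential variables of mean one. Phaseless ANM is the program
$$
\begin{aligned}
\underset{T,\,Q}{\text{minimize}}\quad&\operatorname{Tr}T\\
\text{subject to}\quad&T\text{ Toeplitz},\quad T\succeq Q\succeq0,\\
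&g_r^HQg_r=y_r,\quad r=1,\dots,q .
\end{aligned}\tag{2.1}
$$

We recall three facts. First, every positive semidefinite Toeplitz matrix has a Vandermonde decomposition $T=\int a(t)a(t)^H\,d\mu(t)$, with $\mu\ge0$ finitely supported. Second, by [11, Theorem 4.1],
$$\min\{\operatorname{Tr}T:\ T\text{ Toeplitz},\ T\succeq vv^H\}=\|v\|_{\mathcal A}^2.\tag{2.2}$$
Third, by the large sieve [20], the Gram matrix of atoms at $\Delta'$-separated locations has its eigenvalues within $1/(n\Delta')$ of $1$. In particular, spikes of equal magnitude have $\kappa=k(1+O(1/(n\Delta)))$.

Define $d(t)=\min\{1,\ n\operatorname{dist}(t,\{t_j\})\}$.

**Lemma 2.1** ([1, 2]). *For large $n$, there is $z\in\mathbb C^n$ such that $p(t)=z^Ha(t)$ satisfies*
$$p(t_j)=\bar c_j/|c_j|,\qquad |p(t)|^2\le1-c_0d(t)^2,\qquad\|z\|^2\le Ck,$$
*with absolute constants $c_0,C>0$.*

The first two properties are [2, Lemma 2.4], after a shift of the frequency band. The polynomial is built in [1, Section 2.2] from $k$ translates of the squared Fejér kernel and of its derivative, with coefficients $O(1)$ and $O(1/n)$ respectively. Hence $\|z\|^2=n\int|p|^2\le n\int|p|\le Ck$.

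Since $z^HX=\sqrt\kappa$, we have $\|X\|_{\mathcal A}^2=\kappa$. We say that (2.1) *succeeds* if every minimizer has $Q=XX^H$. In that case $\operatorname{Tr}T=\kappa\le z^HTz$, so the Vandermonde nodes of $T$ are exactly the $t_j$. We say that (2.1) *fails* if its optimal value is below $\kappa$, in which case no minimizer has $Q=XX^H$. Adding measurements preserves success, and removing measurements preserves failure.

**Lemma 2.2.** *Let $F$ be a vector-valued trigonometric polynomial of degree at most $n$.*

*(a) We have $\sup\|F'\|\le2\pi n\sup\|F\|$. Moreover, $\sup\|F\|$ is at most twice the maximum of $\|F\|$ on any uniform grid of at least $8n$ points.*

*(b) If $F$ and $F'$ vanish at every $t_j$, then $\|F(t)\|\le2\pi^2d(t)^2\sup\|F\|$.*

*(c) Suppose in addition that each $F(t)$ is a centered Gaussian vector with $\mathbb E\|F(t)\|^2\le\sigma^2$. Then w.h.p. $\|F(t)\|\le C\sigma\sqrt{\log n}\,d(t)^2$ for all $t$.*

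*Proof.* Part (a) is Bernstein's inequality together with the mean value theorem. Part (b) follows by Taylor's formula. Part (c) follows from (a), (b) and a union bound over $8n$ grid points. ∎

## 3. Sampling Thresholds in the Continuous Domain

Define
$$\delta_*=\frac4{4-\pi},\qquad\Phi(x)=\int_x^\infty\frac{e^{-y}}{y^2}\,dy,\qquad M=\frac{\log n}{\Phi(\kappa)} .$$
We have $e^{-x}/(x+1)^2\le\Phi(x)\le e^{-x}/x^2$, where the lower bound is Jensen's inequality. Therefore
$$\kappa^2e^\kappa\log n\le M\le(\kappa+1)^2e^\kappa\log n .$$

**Theorem 3.1 (Recovery).** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that (2.1) succeeds w.h.p. under either of the following conditions:*

- *(R1) $q\ge(1+\varepsilon)M$ and $q\ge C_\varepsilon\kappa^{10}k^2\log n$;*
- *(R2) $q\ge(\delta_*+\varepsilon)n$.*

**Theorem 3.2 (Failure).** *Fix $\varepsilon\in(0,1)$ and let $q\le(\delta_*-\varepsilon)n$. Then (2.1) fails w.h.p. under any of the following conditions:*

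- *(F1) $\kappa=o(\log n)$ and $q\le(1-\varepsilon)M$;*
- *(F2) $\kappa\to\infty$ and $q\le e^{(1-\varepsilon)\kappa}$;*
- *(F3) $k\to\infty$ and $q\log^4q\le k^2$.*

Let $q_*$ be the least $q$ for which (2.1) succeeds with probability at least $1/2$. Comparing the two theorems gives the following.

**Corollary 3.3.** *Let $\Gamma=\max(e^\kappa,k^2)$.*

1. *In all cases, $q_*=\min(n,\Gamma)\,n^{o(1)}$.*
2. *If $\kappa\to\infty$, $\kappa=o(\log n)$ and $k\le e^{\kappa/3}$, then $q_*=(1+o(1))\,\kappa^2e^\kappa\log n$.*
3. *If $\Gamma\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $q_*=(1+o(1))\,\delta_*n$.*

For equal magnitudes and $n\Delta/k\to\infty$, we have $\kappa=k+o(1)$, and part 2 reads $q_*\sim k^2e^k\log n$. For equal magnitudes and $n\Delta\to\infty$, part 3 applies once $k\ge(1+\varepsilon)\log n$. So $2\log n$ spikes need asymptotically as many measurements as $n/\log n$ spikes.

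For bounded $k$, $\Theta(\log n)$ measurements are necessary and sufficient. Phase retrieval that ignores sparsity needs at least $2n-1$, which accounts for the kind of advantage observed in [11]. Outside parts 2 and 3, we do not determine the leading constant of $q_*$.

The lower bounds cannot be avoided by choosing another monotone penalty, even one that is intractable.

**Corollary 3.4.** *Let $\mathcal F$ be a convex function on positive semidefinite matrices that is nondecreasing in the semidefinite order and satisfies $\mathcal F(vv^H)=\|v\|_{\mathcal A}^2$. Under the conditions of Theorem 3.2, w.h.p. $XX^H$ does not minimize $\mathcal F$ subject to the measurements.*

*Proof.* Take a feasible $(T,Q)$ with $\tau=\operatorname{Tr}T<\kappa$. The matrix $T$ is a convex combination of matrices $\tau a(t)a(t)^H$. Hence $\mathcal F(Q)\le\mathcal F(T)\le\tau<\mathcal F(XX^H)$. ∎

The constant $\delta_*$ comes from the next proposition, whose proof is in the Appendix.

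**Proposition 3.5.** *Fix $\Lambda>1$ and $\varepsilon>0$. Let $h_1,\dots,h_m\in\mathbb C^N$ be independent standard Gaussian vectors, with $m\le\Lambda N$. Let $\beta_1,\dots,\beta_m\in[1/\Lambda,\Lambda]$ be deterministic numbers with*
$$m-\frac{(\sum_r\beta_r)^2}{\sum_r\beta_r^2}\le(1-\varepsilon)N.\tag{3.1}$$
*Then w.h.p. there is $R\succeq0$ with $\|R\|\le C(\Lambda,\varepsilon)/N$ and $h_r^HRh_r=\beta_r^2$ for all $r$.*

Since $\mathbb Eb_r=\sqrt\pi/2$, the left side of (3.1) for our magnitudes is about $q(1-\pi/4)=q/\delta_*$. Below $\delta_*n$ measurements, the data can therefore be explained by a matrix orthogonal to the signal. We will see that such a matrix costs only about $\max_ry_r\approx\log q$ in (2.1), while the signal costs $\kappa$. This is the origin of the exponential.

## 4. Performance Analysis

We first prove (R1) and the matching bound (F1). We then prove (R2), together with noise stability, and finally (F2) and (F3). The first two proofs rest on the same statistics of the largest intensities.

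**Lemma 4.1.** *Let $K\ge1/2$, $\omega_r=\max(1,y_r/K)$ for $r\le m$, and $\ell=m\Phi(K)\to\infty$. Then w.h.p., with absolute constants,*
$$\sum_r(\omega_r-1-\log\omega_r)=(1+o(1))\ell,\qquad cK\ell\le\sum_r(\omega_r-1)\le CK\ell,\qquad\sum_r(\omega_r-1)^2\le C\ell .$$

*Proof.* Two integrations by parts give $\mathbb E(\omega_r-1-\log\omega_r)=\Phi(K)$. Also $\mathbb E(\omega_r-1)^j=j!\,e^{-K}K^{-j}$ for $j\ge1$, and $K^2\ell\le me^{-K}\le9K^2\ell$. Since $0\le\omega-1-\log\omega\le(\omega-1)^2/2$, Chebyshev's inequality proves all three claims. ∎

### 4.1. Recovery from few measurements: proof of (R1)

If $\kappa>\log n$, then $M\ge n\log^3n$ and (R2), proved independently below, applies. So assume $\kappa\le\log n$. In this subsection $c$ and $C$ are absolute. Put
$$K=\max(\kappa,K_0),\qquad\eta=c_1\varepsilon/K,\qquad m=\lceil(1+\varepsilon/2)\log n/\Phi(K)\rceil,$$
where $c_1$ is a small absolute constant and $K_0=K_0(\varepsilon)$ is large.

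We have $q-m\ge\varepsilon q/5$. This follows from the first condition of (R1) if $K=\kappa$, and from the second if $K=K_0$. For any prescribed $C_1$, we can thus choose $C_\varepsilon$ so that
$$q-m\ge C_1\eta^{-10}k^2\log n.\tag{4.1}$$

We will construct $Y$ in the real span of the $g_rg_r^H$, and $Z\succeq0$, such that
$$Z\succeq Y,\qquad X^HYX=\kappa,\qquad a(t)^HZa(t)\le1-\tfrac12c_0\eta\,d(t)^2.\tag{4.2}$$
This suffices. Indeed, every feasible pair then satisfies
$$\operatorname{Tr}T-\tfrac12c_0\eta\int d(t)^2\,d\mu(t)\ \ge\ \operatorname{Tr}ZT\ \ge\ \operatorname{Tr}ZQ\ \ge\ \operatorname{Tr}YQ=\kappa .$$
For a minimizer, the ranges of $T$ and $Q$ therefore lie in $V=\operatorname{span}\{a(t_j)\}$. Almost surely, $q\ge k^2$ measurements determine a Hermitian matrix supported on $V$. Hence $Q=XX^H$.

*Step 1: a subspace around the spikes.* Take a maximal $(\eta/n)$-separated subset of $\{t:|p(t)|^2>\eta\}$. By the large sieve, it has at most $\eta^{-1}(1+\eta^{-1})\|z\|^2$ points. Let $S$ be spanned by the atoms at these points, by $z$, and by all $a(t_j)$ and $a'(t_j)$. Then $\dim S\le D:=Ck/\eta^2$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $S^\perp$ and $S'=S\cap X^\perp$.

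Where $|p|^2>\eta$, we have $\|\Pi a\|\le2\pi\eta$. Multiplying this by the bound of Lemma 2.2(b) gives $\|\Pi a\|^2\le4\pi^3\eta d^2\le1-|p|^2$. Elsewhere, $(1-\eta)\|\Pi a\|^2\le1-|p|^2$ holds trivially. Consequently, for all $t$,
$$|p|^2+(1-2\eta)\|\Pi a\|^2\le1-c_0\eta d^2,\qquad|p|\,\|\Pi a\|\le\sqrt\eta.\tag{4.3}$$

*Step 2: positive weights on large intensities.* With $\omega_r$ as in Lemma 4.1, put
$$A=\sum_{r\le m}(\omega_r-1),\qquad B=\frac\kappa{KA}\sum_{r\le m}(1-1/\omega_r)\,g_rg_r^H .$$
Then $B\succeq0$, $X^HBX=\kappa$, and w.h.p. $A\asymp K\log n$. The coefficients of $B$ are at most $1/A$ and have sum at most one. By Chebyshev's inequality, w.h.p.
$$\operatorname{Tr}(\Pi'B\Pi')\le2D.\tag{4.4}$$

Condition on the $\xi_r$. For a unit vector $u\perp X$,
$$\mathbb E\exp\sum_{r\le m}(1-1/\omega_r)|g_r^Hu|^2=\prod_{r\le m}\omega_r .$$
So, except with probability $n^{-1-\varepsilon/8}$, the sum in the exponent is at most
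$$\sum_r\log\omega_r+(1+\varepsilon/8)\log n\le A-(\varepsilon/4)\log n\le(1-5\eta)A .$$
Here we used Lemma 4.1 and chose $c_1$ small enough.

Thus, w.h.p., $f=\|B^{1/2}\Pi a\|^2-(1-5\eta)\|\Pi a\|^2$ is nonpositive on a uniform grid of $\lceil n\log^4n\rceil$ points. Lemma 2.2(a) gives first $\sup\|B^{1/2}\Pi a\|\le2$, and then $f\le C/\log^4n$ everywhere. Lemma 2.2(b) gives $f\le Cd^4$. Taking the geometric mean of the two bounds,
$$\|B^{1/2}\Pi a\|^2\le(1-5\eta)\|\Pi a\|^2+Cd^2/\log^2n.\tag{4.5}$$

*Step 3: negative weights on small intensities.* Let $s=C_2k/\eta^4$ with $C_2$ large, and put
$$\gamma=\eta/(24s),\qquad\mathcal I=\{r>m:\gamma\le y_r\le2\gamma\}.$$
By (4.1) with $C_1=48C_2^2$, w.h.p. $|\mathcal I|\ge(s/\eta)\log n$. In particular $|\mathcal I|/D\to\infty$. Consider the matrices
$$W=\sum_{r\in\mathcal I}\nu_rg_rg_r^H,\qquad s/|\mathcal I|\le\nu_r\le3s/|\mathcal I|.\tag{4.6}$$
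Each satisfies $0\le X^HWX\le6s\gamma=\eta/4$.

The vectors $\Pi'WX$ form a compact convex subset of $S'$. Its support function at a unit vector $u$ is
$$\frac s{|\mathcal I|}\sum_{r\in\mathcal I}b_r\big(2\operatorname{Re}u^H\zeta_r+|\operatorname{Re}u^H\zeta_r|\big),\qquad\zeta_r=(\xi_r/b_r)\Pi'g_r .$$
Given the $\xi_r$, the $\zeta_r$ are independent standard Gaussian vectors in $S'$. So w.h.p. $\|\sum b_r\zeta_r\|=o(\sqrt\gamma\,|\mathcal I|)$. By symmetrization and contraction, the largest deviation of $\sum|\operatorname{Re}u^H\zeta_r|$ from its mean $|\mathcal I|/\sqrt\pi$ has expectation $O(\sqrt{D|\mathcal I|})$. Hence, w.h.p., the convex set contains the ball of radius $s\sqrt\gamma/4$.

The square of this radius is $C_2k/(384\eta^3)$. On the other hand, $\kappa\le1/\eta$, $\|z\|^2\le Ck$, and $\|\Pi'BX\|^2\le2\kappa D$ by (4.4). For $C_2$ large, we can therefore choose $W_0,W_1$ of the form (4.6) with
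$$\Pi'W_0X=\Pi'BX,\qquad\Pi'W_1X=-\sqrt\kappa\,\Pi'z .$$
We choose their weights as measurable functions of the $S$-components of the $g_r$. Define
$$Y=\alpha(B-W_0)-W_1,\qquad\alpha=\frac{\kappa+X^HW_1X}{\kappa-X^HW_0X}\in[1,1+\eta].$$
Then $X^HYX=\kappa$ and $YX=\sqrt\kappa\,(z+z_1)$ with $z_1\in S^\perp$.

Given the $S$-components of all $g_r$, the vector $z_1$ is centered Gaussian with covariance $\sigma^2\Pi$. Since $(1-1/\omega_r)^2y_r\le K(\omega_r-1)^2$,
$$\sigma^2\le\frac{C\sum(\omega_r-1)^2}{A^2}+\frac{Cs^2\gamma}{|\mathcal I|}\le\frac C{K^2\log n}.$$
Let $p_1=z_1^Ha$. Apply Lemma 2.2(c) to $p_1$ and to $\bar pp_1$, using (4.3) for the latter. W.h.p.,
$$|p_1|\le Cd^2/K,\qquad|pp_1|\le C\sqrt\eta\,d^2/K.\tag{4.7}$$

*Step 4: the dominating matrix.* Let $G$ have rows $g_r^H$, $r\in\mathcal I$. Let $L:\mathbb C^{\mathcal I}\to S'$ be the pseudoinverse of the restriction of $G$ to $S'$. W.h.p. $\|L\|^2\le4/|\mathcal I|$, so (4.4) gives
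$$\|B^{1/2}L\|_F^2\le8D/|\mathcal I|\le C\eta^3/\log n.\tag{4.8}$$
Define
$$Z'=\alpha(1+\eta)\,\Pi(I-LG)^HB(I-LG)\Pi,\qquad Z=(z+z_1)(z+z_1)^H+Z' .$$
Every $v\perp X$ satisfies $v=LGv+(I-LG)\Pi v$. Hence
$$v^HYv\le\alpha\|B^{1/2}v\|^2-\frac s{|\mathcal I|}\|Gv\|^2\le v^HZ'v+\frac{8D\alpha(1+1/\eta)-s}{|\mathcal I|}\|Gv\|^2\le v^HZv .$$
Since also $(Z-Y)X=0$, we have $Z\succeq Y$.

Given $\mathcal I$, the matrix $G\Pi$ is independent of $B$ and $L$. By (4.8) and Lemma 2.2(c), w.h.p. $\|B^{1/2}LG\Pi a\|^2\le C\eta^3d^4$. Thus
$$a^HZ'a\le(1+\eta)^3\|B^{1/2}\Pi a\|^2+C\eta^2d^2 .$$
Combine this with (4.3), (4.5), (4.7) and $(1+\eta)^3(1-5\eta)\le1-2\eta$. We obtain
$$a^HZa\le1-c_0\eta d^2+C\Big(\frac{\sqrt\eta}K+\frac1{K^2}+\eta^2+\frac1{\log^2n}\Big)d^2 .$$
Recall that $\eta=c_1\varepsilon/K$ and $K_0\le K\le\log n$. For $K_0$ and $n$ large, the last term is at most $c_0\eta d^2/2$. This proves (4.2). ∎

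### 4.2. The matching lower bound: proof of (F1)

We may take $q=\lfloor(1-\varepsilon)M\rfloor$, so that $q=n^{o(1)}$. Put $K=\kappa-1/\log n$ and $\omega_r=\max(1,y_r/K)$. Since $|\Phi'/\Phi|\le9$ on $[1/2,\infty)$, we have $\Phi(K)\sim\Phi(\kappa)$. Condition on $\xi=(\xi_r)$. By Lemma 4.1, we may assume
$$\sum(\omega_r-1-\log\omega_r)\le(1-3\varepsilon/4)\log n,\qquad\sum(\omega_r-1)^2\le C\log n .$$

Let $\Omega=\operatorname{diag}(\omega_r)$, and let $\rho$ be the density of $\mathcal{CN}(0,\Omega)$ with respect to $\mathcal{CN}(0,I_q)$. Under $\mathcal{CN}(0,\Omega)$,
$$\log\rho=\sum(\omega_r-1-\log\omega_r)+\sum(\omega_r-1)(E_r-1),$$
where the $E_r$ are independent exponential variables. Since $\max(\omega_r-1)\le C\sqrt{\log n}$, the event $\rho>n^{1-\varepsilon/2}$ has probability at most $e^{-c\sqrt{\log n}}$ under this law. Let $\tilde\rho$ equal $0$ on that event and $\rho$ elsewhere.

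The matrix with rows $g_r^H$ can be realized as $G=G_0+(\xi-G_0X)X^H$, with $G_0$ standard Gaussian and independent of $\xi$. The atoms $a(l/n)$, $0\le l<n$, are orthonormal. So the vectors $h_l=G_0a(l/n)$ are independent and standard Gaussian. Define the Toeplitz matrix
$$T_0=\frac Kn\sum_l\tilde\rho(h_l)\,a(l/n)a(l/n)^H .$$
We have $\|T_0\|\le Kn^{-\varepsilon/2}$. By Chebyshev's inequality, w.h.p. $\operatorname{Tr}T_0\le K(1+n^{-\varepsilon/8})$.

Next, $G_0T_0G_0^H=(K/n)\sum_l\tilde\rho(h_l)h_lh_l^H$. By a change of measure and the Cauchy–Schwarz inequality, its mean dominates $(1-Ce^{-c\sqrt{\log n}})K\Omega$. Its mean squared deviation in Frobenius norm is at most
$$K^2n^{-\varepsilon/2}\,\mathbb E_{h\sim\mathcal{CN}(0,\Omega)}\|h\|^4=n^{-\varepsilon/2+o(1)}.$$
Moreover, w.h.p. $\|(G-G_0)T_0^{1/2}\|\le n^{-\varepsilon/4+o(1)}$. Since $K\Omega\succeq I/2$, the matrix $T=(1+\log^{-2}n)T_0$ satisfies, w.h.p.,
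$$\Sigma:=GTG^H\succeq K\Omega\succeq\operatorname{diag}(y),\qquad\operatorname{Tr}T\le K(1+2\log^{-2}n)<\kappa .$$
The last inequality uses $\kappa=o(\log n)$.

Finally, put $Q=TG^H\Sigma^{-1}\operatorname{diag}(y)\Sigma^{-1}GT$. Then $GQG^H=\operatorname{diag}(y)$ and $0\preceq Q\preceq TG^H\Sigma^{-1}GT\preceq T$. So $(T,Q)$ is feasible, with value below $\kappa$. ∎

### 4.3. Stable recovery above the linear threshold

Condition (R2) follows from the next theorem, because adding measurements preserves success.

**Theorem 4.2.** *Fix $\delta>\delta_*$ and let $q=\lceil\delta n\rceil$. W.h.p., every pair with $T$ Toeplitz, $T\succeq Q\succeq0$ and $\operatorname{Tr}T\le\kappa$ satisfies*
$$\|Q-XX^H\|_*\le C_\delta\,\mathcal E(Q),\qquad\mathcal E(Q)=\frac1q\sum_r|g_r^HQg_r-y_r| .$$

This also covers noise. Suppose the observed intensities $\tilde y$ satisfy $\|\tilde y-y\|_1\le q\sigma$, and replace the equalities in (2.1) by $\sum_r|g_r^HQg_r-\tilde y_r|\le q\sigma$. Then every minimizer has $\|Q-XX^H\|_*\le2C_\delta\sigma$.

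*Proof.* Let $\tilde b_r$ be $b_r$ clipped to $[1/\Lambda,\Lambda]$, and put
$$\beta=\frac{\sum y_r}{\sum y_r/\tilde b_r},\qquad\lambda_r=1-\frac\beta{\tilde b_r},\qquad Y=\frac1{n-1}\sum_r\lambda_rg_rg_r^H .$$
Then $X^HYX=0$. Condition on $\xi$ and apply Lemma 5.1 in $X^\perp$, with $\tau=1$. The resulting eigenvalue bound is
$$1+\frac1{n-1}\sum_r(\tilde b_r/\beta-1)\ \longrightarrow\ 1-\delta\big(1-\mathbb E\tilde b_1\,\mathbb E[y_1/\tilde b_1]\big).$$
As $\Lambda\to\infty$, this limit tends to $1-\delta/\delta_*<0$. For a large fixed $\Lambda$, therefore, w.h.p. $w^HYw\le-c\|w\|^2$ for all $w\perp X$. Also, given $\xi$, the vector $h=YX$ is centered Gaussian in $X^\perp$, and w.h.p. its covariance is at most $(C/n)I$. So Lemma 5.2 applies to $h$.

We need one more estimate: w.h.p., for all $x\in\mathbb R$ and $w\perp X$,
$$\frac1q\sum_r\big|xy_r+\operatorname{Re}(\bar\xi_rg_r^Hw)\big|\ge c(|x|+\|w\|).\tag{4.9}$$
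The $r$-th term is $b_r|(xb+\tilde Gw)_r|$, where $\tilde G$ is a real $q\times(2n-2)$ Gaussian matrix independent of $b$. Restrict to a fixed set of at least $0.9q$ rows, and recall that $q\ge4n$. With probability $1-e^{-cq}$, we have $\|b\|\ge c\sqrt q$ and $\|\tilde G\|\le C\sqrt q$, and the projection of $\tilde G$ off $b$ has smallest singular value at least $c\sqrt q$. These bounds give $\|xb+\tilde Gw\|\ge c\sqrt q(|x|+\|w\|)$ on those rows.

For a small fixed $\theta$, a union bound extends this to every row set that omits at most $\theta q$ rows. Hence at least $\theta q$ entries of $xb+\tilde Gw$ have modulus at least $c(|x|+\|w\|)$. W.h.p., at most $\theta q/2$ of the $b_r$ lie below a sufficiently small constant. This proves (4.9).

Now take $(T,Q)$ as in the statement. Let $v=QX/\sqrt{X^HQX}$, or $v=0$ if $QX=0$. Then $Q=vv^H+R$ with $R\succeq0$ and $RX=0$. Write $v=\rho X+w$ with $\rho\ge0$ and $w\perp X$, and put
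$$J_1=|\rho^2-1|+\rho\|w\|,\qquad J_2=\|w\|^2+\operatorname{Tr}R .$$
By (2.2), $\|v\|_{\mathcal A}^2\le\kappa$. Lemma 5.2 gives $\rho|h^Hw|\le o(1)\rho\|v-X\|\le o(1)J_1$, uniformly in $(T,Q)$. Therefore
$$-C\mathcal E(Q)\le\operatorname{Tr}YQ\le2\rho|h^Hw|-cJ_2\le o(1)J_1-cJ_2 .$$
On the other hand,
$$g_r^HQg_r-y_r=(\rho^2-1)y_r+2\rho\operatorname{Re}(\bar\xi_rg_r^Hw)+g_r^H(ww^H+R)g_r .$$
By (4.9) and $\|\sum g_rg_r^H\|\le Cq$, this yields $J_1\le C\mathcal E(Q)+CJ_2$. The two inequalities together give $J_1+J_2\le C\mathcal E(Q)$. Since $\|Q-XX^H\|_*\le2J_1+J_2$, the theorem follows. ∎

### 4.4. Failure below the linear threshold

Recall that $V=\operatorname{span}\{a(t_j)\}$.

**Lemma 4.3.** *Let $q\to\infty$ and $q\le(\delta_*-\varepsilon)n$. Let $y'_1,\dots,y'_q$ be functions of the $V$-components of the $g_r$, with $\max_r|y'_r/y_r-1|\to0$ in probability. For each fixed $\eta>0$, w.h.p. there is $R\succeq0$ with*
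$$g_r^HRg_r=y'_r\quad\text{for all }r,\qquad n\|R\|\le(1+\eta)\log q .$$

*Proof.* Condition on the $V$-components. W.h.p. $\max y'_r\le(1+o(1))\log q$. Fix a small $\theta>0$. If $q\le\theta n$, let $\mathcal J$ contain all indices. Otherwise let $\mathcal J=\{r:y_r\notin[1/\Lambda,\Lambda]\}$, with $\Lambda$ a large constant. In both cases $|\mathcal J|\le\theta n$ w.h.p.

Let $G$ have rows $(P_{V^\perp}g_r)^H$ for $r\in\mathcal J$, and put $R_1=G^\dagger\operatorname{diag}(y'_{\mathcal J})(G^\dagger)^H$. This matrix satisfies the equations indexed by $\mathcal J$. Since $k=o(n)$, w.h.p. $\sigma_{\min}(G)^2\ge(1-3\sqrt\theta)n$. For $\theta$ small, this gives $n\|R_1\|\le(1+\eta)\log q$, which settles the case $q\le\theta n$.

Suppose $q>\theta n$. For large $\Lambda$ we have $\mathbb E[y_1;\,1\in\mathcal J]\le\Lambda^{-2}$, so w.h.p. $\operatorname{Tr}R_1\le C\Lambda^{-2}$ with $C$ absolute. Since $\|R_1\|_F=O(\log n/\sqrt n)$, w.h.p. $g_r^HR_1g_r=\operatorname{Tr}R_1+o(1)$ for all $r\notin\mathcal J$. The residuals therefore satisfy
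$$\beta_r^2:=y'_r-g_r^HR_1g_r=(1+O(1/\Lambda))\,y_r,\qquad r\notin\mathcal J .$$

Let $U$ be the orthogonal complement of $V+\operatorname{span}\{g_r:r\in\mathcal J\}$. Condition further on the $g_r$ with $r\in\mathcal J$, and on the $U^\perp$-components of the others. This fixes the $\beta_r$, and the remaining $U$-components are independent and standard Gaussian.

By the law of large numbers, the left side of (3.1) is $q(1-\pi/4+o_\Lambda(1))$, where $o_\Lambda(1)$ can be made arbitrarily small by increasing $\Lambda$. Also $\dim U=n(1-o_\Lambda(1))$. Thus Proposition 3.5 applies in $U$ for large $\Lambda$. It provides $R_2\succeq0$, supported on $U$, which fits the residuals and has $\|R_2\|=O(1/n)$. The ranges of $R_1$ and $R_2$ are orthogonal, and $R_2g_r=0$ for $r\in\mathcal J$. Hence $R=R_1+R_2$ has the required properties. ∎

In the two remaining proofs we take the largest permitted $q$, which tends to infinity.

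*Proof of (F2).* Apply Lemma 4.3 with $y'=y$ and $\eta=\varepsilon$. The pair $Q=R$, $T=\|R\|I$ is feasible, and $\operatorname{Tr}T\le(1+\varepsilon)\log q<\kappa$. ∎

*Proof of (F3).* If $\kappa\ge2\log q$, the preceding argument applies. So assume $\kappa<2\log q$, which implies $\kappa=o(k)$.

The vector $\sum_j(c_j/|c_j|)a(t_j)$ has inner product $k$ with $z$, and squared norm at most $6k/5$. Hence the projection of $z$ onto $V\cap X^\perp$ has squared norm at least $5k/6-\kappa\ge k/2$.

Let $\mathcal I=\{r:y_r\le k/(4q)\}$. W.h.p. $|\mathcal I|\le k/3$. Given $\xi$, the vectors of $V\cap X^\perp$ orthogonal to all $g_r$, $r\in\mathcal I$, form a uniformly random subspace of codimension $|\mathcal I|$. Let $u$ be the normalized projection of $z$ onto this subspace. Then w.h.p.
$$z^Hu\ge\sqrt k/2,\qquad g_r^Hu=0\quad(r\in\mathcal I),\qquad|g_r^Hu|\le2\sqrt{\log q}\quad(r\notin\mathcal I).$$
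The last bound holds because, given $\xi$, the vector $u\perp X$ is independent of the $g_r$ with $r\notin\mathcal I$.

Put $\sigma=4\log q/\sqrt k$ and $v_s=(1-s)X-s\sigma u\in V$. At $s=0$, the $\ell_1$ norm of the coefficients of $v_s$ in the basis $a(t_j)$ has derivative $-\sqrt\kappa-\sigma z^Hu<-2\log q$. Since $\kappa\ge1$, for all small $s>0$,
$$\|v_s\|_{\mathcal A}^2\le\kappa-4s\log q .$$
Moreover,
$$y'_r:=\frac{y_r-|g_r^Hv_s|^2}{2s}=y_r+\sigma\operatorname{Re}(\bar\xi_rg_r^Hu)+O(s),$$
and
$$\max_r\frac{\sigma|g_r^Hu|}{b_r}\le\frac{16\sqrt q\,\log^{3/2}q}k\le\frac{16}{\sqrt{\log q}}\to0 .$$
Choose $s>0$, depending only on the $V$-components of the $g_r$, small enough that the norm bound holds and Lemma 4.3 applies to $y'$. Take $R$ from that lemma with $\eta=1/2$. Let $T_s$ attain (2.2) for $v_s$. Then
$$Q=v_sv_s^H+2sR,\qquad T=T_s+2s\|R\|I$$
is feasible, and $\operatorname{Tr}T\le\kappa-4s\log q+3s\log q<\kappa$. ∎

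## 5. Appendix

### 5.1. Lemma for the largest eigenvalue

For real weights $\lambda_1,\dots,\lambda_m$, define
$$\Psi(\tau)=\tau+\frac1N\sum_r\frac{\tau\lambda_r}{\tau-\lambda_r},\qquad\text{so that}\qquad\Psi'(\tau)=1-\frac1N\sum_r\frac{\lambda_r^2}{(\tau-\lambda_r)^2}.$$
This function is convex for $\tau>\max\lambda_r$. Its relation to the edge of the spectrum is classical [21], and underlies the analysis of spectral methods for phase retrieval [22]. We include a proof of the bound we need, following the barrier method of [16, 17].

**Lemma 5.1.** *Let $h_1,\dots,h_m\in\mathbb C^N$ be independent standard Gaussian vectors, with $m\le CN$. Let $\tau\in[1/2,1]$, and let the deterministic weights satisfy $-C\le\lambda_r\le\tau-c$. With probability $1-O(N^{-2})$,*
$$\frac1N\sum_r\lambda_rh_rh_r^H\preceq(\Psi(\tau)+o(1))I .$$

*Proof.* We add the terms $\lambda_rh_rh_r^H$ one at a time. For the partial sum $A$, we maintain a number $u$ such that $H=(uI-A)^{-1}\succ0$ and the potential $\phi=\operatorname{Tr}H$ never increases. Initially $A=0$, $u=\tau N$ and $\phi=1/\tau$.

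Let $\theta=N^{-1/4}$. Before each addition, if $\|H\|>\theta$, increase $u$ by $1/\theta$. This makes $\|H\|\le\theta$ and lowers $\phi$ by at least $\theta/2$. All such increases together amount to at most $4\sqrt N$.

To add $\lambda hh^H$, put $\chi=h^HH^2h/\operatorname{Tr}H^2$ and shift $u$ by
$$s=\frac{\lambda\chi}{1-\lambda\phi}+N^{-1/10}.$$
Here $1-\lambda\phi\ge c$. With conditional probability $1-O(N^{-4})$, we have $\chi=O(\log N)$ and $h^HHh=\phi+O(\sqrt\theta\log N)$. We stop the construction if this fails.

Otherwise $H_s=H(I+sH)^{-1}$ has the eigenvectors of $H$, and its eigenvalues differ by factors $1+O(\theta\log N)$. So $1-\lambda h^HH_sh>0$, and the new resolvent is positive definite. By the Sherman–Morrison formula, the potential changes by
$$-s\operatorname{Tr}(HH_s)+\frac{\lambda h^HH_s^2h}{1-\lambda h^HH_sh}=\operatorname{Tr}H^2\,\big(-N^{-1/10}+O(\sqrt\theta\log^2N)\big)<0 .$$

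The function $x\mapsto\lambda/(1-\lambda x)$ is nondecreasing on $[0,1/\tau]$. Hence $s\le\chi\,\tau\lambda/(\tau-\lambda)+N^{-1/10}$. The variables $\chi$ have conditional mean one and are uniformly subexponential. By the martingale Bernstein inequality, the final value of $u$ is at most $N\Psi(\tau)+o(N)$ with the stated probability. ∎

### 5.2. Proof of Proposition 3.5

Constants may depend on $\Lambda$ and $\varepsilon$. We first obtain an approximate fit from a squared resolvent, and then correct it.

*Step 1: the resolvent.* Put
$$\bar\beta=\frac{\sum\beta_r^2}{\sum\beta_r},\qquad\lambda_r=1-\frac{\bar\beta}{\beta_r},\qquad Y=\frac1N\sum_r\lambda_rh_rh_r^H,\qquad\zeta=\Psi(1).$$
We have $1-\lambda_r\in[\Lambda^{-2},\Lambda^2]$. By (3.1),
$$\Psi'(1)=1-\frac1N\sum_r(\beta_r/\bar\beta-1)^2=1-\frac1N\Big(m-\frac{(\sum\beta_r)^2}{\sum\beta_r^2}\Big)\ge\varepsilon .$$
As $\Psi''$ is bounded near $1$, there is a constant $\tau_0<1$ with $\tau_0\ge\max(1/2,\max\lambda_r+c)$ and $\Psi(\tau_0)\le\zeta-c$.

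Apply Lemma 5.1 at $\tau_0$ to $Y$, and to each matrix $Y_r$ obtained by omitting the $r$-th term. These matrices have norm $O(1)$. So w.h.p. $H=(\zeta I-Y)^{-1}$ and all $H_r=(\zeta I-Y_r)^{-1}$ lie between $cI$ and $CI$.

*Step 2: the approximate fit.* Let $\simeq$ denote equality up to $O(N^{-2/5})$, uniformly in $r$ and w.h.p. Put $s_j=N^{-1}\operatorname{Tr}H^j$ and $\tau=1/s_1$. The vector $h_r$ is independent of $H_r$, and $H-H_r$ has rank at most one. Hence $N^{-1}h_r^HH_r^jh_r\simeq s_j$ for $j=1,2$. Also
$$Hh_r=\frac{H_rh_r}{1-\lambda_rh_r^HH_rh_r/N}.$$
The denominator equals $h_r^HH_rh_r/h_r^HHh_r\ge c$. It follows that $\tau-\lambda_r\ge c$ and
$$\frac{h_r^HHh_r}N\simeq\frac1{\tau-\lambda_r},\qquad\frac{h_r^HH^2h_r}N\simeq\frac{s_2\tau^2}{(\tau-\lambda_r)^2}.\tag{5.1}$$

Take normalized traces of $(\zeta I-Y)H=I$ and $(\zeta I-Y)H^2=H$, and insert (5.1). The first identity gives $\Psi(\tau)\simeq\zeta=\Psi(1)$. The second then gives $s_2\tau\Psi'(\tau)\simeq s_1$, so $\Psi'(\tau)\ge c$. By convexity, $\Psi'\ge c$ between $\tau$ and $1$. Therefore $\tau\simeq1$. By (5.1),
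$$R_0=\frac{\bar\beta^2}{Ns_2}H^2\qquad\text{satisfies}\qquad\frac cNI\preceq R_0\preceq\frac CNI,\qquad h_r^HR_0h_r\simeq\beta_r^2 .$$

*Step 3: the correction.* Let $u_r=h_r/\|h_r\|$. We seek $R=R_0+N^{-1}\sum_rx_ru_ru_r^H$. The required equations are
$$\sum_l|u_r^Hu_l|^2x_l=f_r,\qquad f_r=\frac{N(\beta_r^2-h_r^HR_0h_r)}{\|h_r\|^2}=O(N^{-2/5}).$$
Write their matrix as $\Sigma_0+E$, where $\Sigma_0=(1-1/N)I+\mathbf 1\mathbf 1^T/N$. The inverse of $\Sigma_0$ is bounded on both $\ell_2$ and $\ell_\infty$. The matrix $E$ has zero diagonal and entries $E_{rl}=\operatorname{Tr}(U_rU_l)$, where $U_r=u_ru_r^H-I/N$.

The $U_r$ are independent and centered. Their covariance is $1/(N(N+1))$ times the identity on traceless Hermitian matrices. In the expansion of $\mathbb E\operatorname{Tr}E^4$, each term with four distinct indices thus equals $(N^2-1)/(N(N+1))^4\le N^{-6}$. Each of the other $O(m^3)$ terms is at most $\mathbb EE_{12}^4=O(N^{-4})$. Hence $\mathbb E\operatorname{Tr}E^4=O(1/N)$, and w.h.p. $\|E\|\le N^{-1/5}$.

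The system therefore has a solution with $\|x\|=O(N^{1/10})$. From $x=\Sigma_0^{-1}(f-Ex)$ we get $\|x\|_\infty=O(N^{-1/10})$. Since $\|\sum u_ru_r^H\|=O(1)$ w.h.p., we have $\|R-R_0\|=o(1/N)$. Thus $R\succeq0$ and $\|R\|\le C/N$. ∎

### 5.3. Lemma for the descent directions of the atomic norm

**Lemma 5.2.** *Let $h$ be a centered complex Gaussian vector with covariance at most $(C/n)I$. Then*
$$\sup\Big\{\frac{|h^H(v-X)|}{\|v-X\|}:\ v\ne X,\ \|v\|_{\mathcal A}\le\sqrt\kappa\Big\}\to0\quad\text{in probability.}$$

*Proof.* Write $v=\sum_lc'_la(s_l)$ with $\sum|c'_l|\le\sqrt\kappa$. By Lemma 2.1,
$$\frac{c_0}2\sum_l|c'_l|d(s_l)^2\le\operatorname{Re}z^H(X-v)\le C\sqrt k\,\|v-X\| .$$
Let $\Pi_0$ project onto the orthogonal complement of all $a(t_j)$ and $a'(t_j)$. For each $t$, we can write $\Pi_0a(t)=\Pi_0r(t)$ with $\|r(t)\|_{\mathcal A}\le2\pi^2d(t)^2$. If $d(t)=1$, take $r(t)=a(t)$. Otherwise take the remainder of the first-order Taylor expansion at the nearest $t_j$, and use Lemma 2.2(a) and duality.

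Again by Lemma 2.2(a) and duality, the atomic unit ball lies in $3\operatorname{conv}\mathcal P$, where $\mathcal P$ consists of the $32n$ unit vectors $i^ja(l/(8n))$. So $w=(v-X)/\|v-X\|$ satisfies $\Pi_0w\in C\sqrt k\operatorname{conv}(\Pi_0\mathcal P)$.

Fix $\eta\in(0,1)$. By Maurey's empirical method [19], $\Pi_0w$ lies within $\eta$ of an average of $L=O(k/\eta^2)$ points of $C\sqrt k\,\Pi_0\mathcal P$. There are at most $\binom{32n+L}L=e^{o(n)}$ such averages, and only those of norm at most $2$ are needed. A union bound shows that their inner products with $h$ are all $o(1)$ w.h.p.

Finally, w.h.p. $\|h\|\le C$ and $\|(I-\Pi_0)h\|=o(1)$, since $k=o(n)$. Hence $\sup|h^Hw|\le C\eta+o(1)$. As $\eta$ is arbitrary, the lemma follows. ∎
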